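# Can Truncated Feedback Be Used Without Knowing Its Bias?

Claude

*Autonomous unpublished manuscript*

# The Optimal Regret Trade-off for Auditing a Compute Ladder

## Abstract

A reasoning rollout at one token budget can be cut and scored at every smaller budget. These scores may be biased, and the existing analysis of their reuse requires a bound on the bias. We determine what an online allocator can achieve without one. Take $K$ budget levels, a $d$-dimensional linear quality model per level, and $T$ queries from an arbitrary unknown distribution. Truncated scores may have any bias. Up to logarithmic factors, an allocator can have regret $A\ge\sqrt{dT}$ under faithful truncation together with worst-case regret $\min\{T,\sqrt{dKT}+K\sqrt d\,T/A\}$, and no allocator does better. The bounds also match at every intermediate bias. For $K\le d$, a single algorithm therefore does as well as one that is told the size of the bias. It gains the full factor $\sqrt K$ when truncation is faithful and keeps the minimax bandit rate when it is not. The reason is that auditing a level takes order $\sqrt d$ native pulls where learning it takes order $d$. The same audit gives a contextual bandit with an untrusted reward model regret $\widetilde O(\sqrt{KT})$ if the model is right and $\widetilde O(\sqrt{dKT})$ in every case.

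## 1 Introduction

An allocator of test-time compute picks a token budget for each query and learns from the outcome. Scoring prefixes of the rollout gives it feedback on all smaller budgets. Anonymous (2027) compared these scores with native short runs and found evidence of bias at the shortest budget. They analysed an algorithm that takes per-level bias bounds as input. They left open both a matching lower bound and whether estimating the bias from sparse native pulls could do better (their Remark 15).

Bias bounds are hard to obtain. Suppose a native run succeeds on a query with probability $q$ and an independent truncated run with probability $q+b$. Their disagreement rate exceeds that of two native runs by $\mathbb E[b(1-2q)]$, which can vanish for large $b$. A deployer therefore needs to know whether truncated feedback helps when nothing is known about its fidelity.

Results for multi-armed bandits suggest that it cannot, because checking an arm costs as much as learning it. We show that contexts change the answer.

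**The paper has three results.**

1. **An allocator that audits its own feedback** (Theorem 1). It needs no bias bound, no model of the bias, and no condition on the query distribution.
2. **A matching lower bound** (Theorem 2). Up to logarithms, every allocator is dominated by one setting of ours at all bias levels simultaneously. The price of not knowing the bias is $\max\{1,(K/d)^{1/4}\}$ (Corollary 3).
3. **The same frontier for untrusted reward models** (Theorem 4). This needs no ladder, and the upper bound covers oblivious context sequences and kernel features.

**What is not claimed.** The $\sqrt d$ cost of detecting a linear signal is classical. Our contribution is to show that it determines the whole regret trade-off, and to attain it for every query distribution while the audited predictor is still being learned. We do not optimize logarithmic factors.

## 2 Related Work

**Side observations.** Unbiased graph feedback is treated by Alon et al. (2015) and, with contexts, by Wen et al. (2024). Sridhar et al. (2026) study surrogate rewards in LLM routing. Our protocol is that of Anonymous (2027), whose $K$-free guarantee needs known bias bounds and a lower bound on the smallest covariance eigenvalue.

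**Information of unknown quality.** In a $K$-armed bandit, regret against a favoured arm times worst-case regret is at least of order $KT$ (Lattimore, 2015). Cheung & Lyu (2024) prove an instance-dependent impossibility for offline data without a bias bound. Zhou et al. (2026) invoke it to motivate such a bound in linear bandits. Han et al. (2026) learn a bias certificate by comparing ridge estimates, so their radius includes the full online estimation error.

The closest positive result is by Cutkosky et al. (2022). They show that an action hint can be used for free in linear bandits on the unit ball, by estimating a norm and switching algorithms if it is large. We share that outline. Their estimator repeatedly plays one small perturbation of the hint. This is unavailable with finitely many actions and contexts that never recur.

**Testing faster than learning.** Ingster et al. (2010) and Kong & Valiant (2018) detect or measure a linear signal with fewer samples than parameters, and Foster et al. (2019) use this for bandit model selection. Kong et al. (2020) estimate the optimal policy value from $\widetilde O(K\sqrt d/\varepsilon^2)$ samples for Gaussian contexts with known covariances. Lee et al. (2023) relax Gaussianity under moment and conditioning assumptions. These works do not give a regret frontier for biased feedback. Other borrowed techniques are credited in §5.

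## 3 Setup

**Protocol.** Let $K,d\ge2$ and $T\ge dK$. Queries $x_t$ are i.i.d. from an unknown distribution, with known features $\phi(x)\in\mathbb R^d$, $\|\phi(x)\|\le1$. After seeing $x_t$, the learner plays a level $k_t\in[K]$ and observes scores $Z_t(1),\dots,Z_t(k_t)\in[0,1]$. Given the past, their joint law depends only on $(x_t,k_t)$. Their means are
$$\mathbb E[Z_t(j)\mid x_t=x,\,k_t=k]=q(x,j)+b(x,k,j),\qquad b(x,j,j)=0 .$$
Native quality is linear: $q(x,j)=\langle\phi(x),\theta_j\rangle$, with $\|\theta_j\|\le S$ for a known $S\ge1$. The bias $b$ is arbitrary. It may be nonlinear, change sign, and depend on the source budget $k$.

**Regret.** Level $k$ has a known cost $c_k\in[0,1]$, which includes the deployer's cost weight. Its gap is
$$g(x,k)=\max_j\{q(x,j)-c_j\}-(q(x,k)-c_k),$$
and the regret is $\mathbb E\sum_t g(x_t,k_t)$.

**Bias and regret profile.** The total bias $\delta$ of an instance is given by
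$$\delta^2=\mathbb E_x\sum_j\max_{k\ge j}b(x,k,j)^2 .$$
Per-level bounds $|b(x,k,j)|\le\delta_j$ imply $\delta^2\le\sum_j\delta_j^2$. The *profile* $\mathcal R(\delta)$ of an algorithm is its supremum regret over instances with total bias at most $\delta$.

**Notation.** Let $L=\lceil C_0\log(TS)\rceil$ for a large absolute constant $C_0$. The symbols $\lesssim$, $\asymp$ and $\widetilde O$ hide absolute constants and fixed powers of $L$.

## 4 How Much Does Unknown Bias Cost?

The algorithm is in Appendix A and the proofs are in Appendix B. Define
$$\Phi_A(\delta)=A+\min\Big\{\delta T,\;\;T,\;\;\sqrt{dKT}+\frac{K\sqrt d\;T}{A}\Big\}.$$

**Theorem 1 (Upper bound).** *For every $A\ge\sqrt{dT}$, the polynomial-time algorithm* AuditLadder$(A)$ *satisfies $\mathcal R(\delta)\lesssim\Phi_A(\delta)$ for all $\delta\ge0$.*

**Theorem 2 (Lower bound).** *Let $S\ge\sqrt d$ and fix any costs in $[0,1/2]$. Take any algorithm and put $A=\mathcal R(0)$. Then $A\ge\sqrt{dT}/40$, and $\mathcal R(\delta)\ge c\,\Phi_A(\delta)/\log T$ for all $\delta\ge0$, where $c>0$ is absolute.*

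The curves $\Phi_A$ are thus the optimal profiles. Two settings of $A$ compare with native-only learning as follows, up to logarithms.

| Allocator | Faithful truncation | Arbitrary bias |
|---|---|---|
| Native scores only | $\sqrt{dKT}$ | $\sqrt{dKT}$ |
| $A=\sqrt{dT}$ | $\sqrt{dT}$ | $\sqrt{dKT}+K\sqrt T$ |
| $A=\sqrt{(d+K)T}$ | $\sqrt{(d+K)T}$ | $\sqrt{dKT}$ |

In the last row, faithful truncation replaces the product $dK$ by the sum $d+K$, and the worst-case rate is unchanged.

**Corollary 3 (Price of not knowing the bias).** *Under the conditions of Theorem 2, the minimax regret of a learner who is told $\delta$ is*
$$\mathcal R^\star(\delta)\asymp\sqrt{dT}+\min\{\delta T,\sqrt{dKT}\}.$$
*If also $T\ge K^2$, then*
$$\inf_{\text{algorithms}}\ \sup_{\delta\ge0}\ \frac{\mathcal R(\delta)}{\mathcal R^\star(\delta)}\asymp\max\big\{1,(K/d)^{1/4}\big\}.$$

## 5 Why Is Auditing Cheaper Than Learning?

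**The scale of the answer.** To choose between the two channels, the allocator needs only the size of the bias. Detecting a linear bias of size $\varepsilon$ at one level takes about $\sqrt d/\varepsilon^2$ native pulls. Pulling only where that level looks $\varepsilon$-optimal costs regret $\sqrt d/\varepsilon$. Setting $K\sqrt d/\varepsilon=A$ leaves an undetected loss $\varepsilon T=K\sqrt d\,T/A$. Making this rigorous requires three further ingredients.

**The audited predictor is itself noisy.** Its squared error is proportional to $d$, which swamps a test with resolution $\sqrt d$. The covariance is also unknown. We therefore treat the queries in a block as a finite population and assign their roles at random. Inverse-probability weighting makes both estimators sums of conditionally independent vectors. Deleting the diagonal of their squared distance then removes the noise from its mean, whatever the design.

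**The bias may sit on one level or on many.** We give each level an independent uniform rank in $[K]$ and sample it in inverse proportion to its rank. A large bias is caught at any rank, and among many small biases some receive good ranks. This combines Levin's work-investment strategy (see Goldreich, 2017) with threshold sampling (Duffield et al., 2005).

**The learner chooses which queries to audit.** The lower bound must cover this choice. It limits the information in each pull through the posterior mean of the bias, following the method of Acharya et al. (2022).

The learning step plays the highest plausible level, as in one-sided elimination (Zhao & Chen, 2019). Its epoch analysis follows the pattern of Simchi-Levi & Xu (2022).

## 6 What the Audit Buys Beyond Truncation

Suppose now that the learner sees only native scores. It is given an untrusted model $f^\circ(x,k)=\langle\phi(x),\theta_k^\circ\rangle\in[0,1]$ with $\|\theta^\circ_k\|\le S$, fitted for example on old logs. The queries may be any sequence drawn before play begins. Put
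$$\delta^2=\frac1T\,\mathbb E\sum_{t,k}\big(f^\circ(x_t,k)-q(x_t,k)\big)^2,$$
and define profiles as before.

**Theorem 4 (Untrusted reward models).**

*(a) For every $A\ge1$, some algorithm has $\mathcal R(\delta)\lesssim\Phi_A(\delta)$ for all $\delta$. This also holds for features in a Hilbert space, with $d$ a known upper bound on $\log\det(I+S^2\sum_t\phi(x_t)\phi(x_t)^\top)$.*

*(b) In $\mathbb R^d$, under the conditions of Theorem 2, every algorithm with $\mathcal R(0)\le A$ has $\mathcal R(\delta)\ge c\,(\Phi_A(\delta)-A)/\log T$ for all $\delta$.*

With $A=\sqrt{KT}$, a correct model gives regret $\widetilde O(\sqrt{KT})$ for any dimension or kernel. An incorrect one gives $\widetilde O(\sqrt{dKT})$. These are minimax guarantees, so they are consistent with the instance-dependent impossibility of Cheung & Lyu (2024).

## 7 Limitations

**Model.** Native quality must be linear in the features, and Theorem 1 uses i.i.d. queries. **Bias measure.** The profiles are tight for the total bias $\delta$. Other norms can give different intermediate behaviour, although the faithful and worst-case endpoints do not depend on the norm. **Constants.** The constants and logarithms are large, and we report no experiments. We do not claim a practical gain on a five-level ladder.

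## 8 Conclusion

Reusing truncated traces does not require a bias bound. Native pulls can audit the free channel while it does the learning, and the cost of the audit is governed by $K\sqrt d$. When the ladder has no more levels than the model has features, not knowing the bias costs only logarithmic factors.

## A Algorithm

Put $\varrho=S^{-2}$ and $\phi_i=\phi(x_i)$. AuditLadder$(A)$ runs in epochs $m=0,1,\dots$ until the horizon. Epoch $m$ consists of $100L$ blocks of $s=2^m$ rounds, so its length is $n=100Ls$. It starts with a predictor $f(x,k)\in[0,1]$, initially zero, and uses $\eta=A/\sqrt{Tn}$.

**1. Candidate sets.** Let $\hat g$ be the gap computed with $f$ in place of $q$. For scales $\ell=0,\dots,L-1$, set
$$\varepsilon_\ell=2^\ell\eta,\qquad p_\ell=2^{-\ell-1},\qquad \mathcal K_\ell(x)=\{k:\hat g(x,k)\le\varepsilon_\ell\}.$$
In a completed epoch $\eta\ge1/T$, so $\mathcal K_{L-1}(x)=[K]$.

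**2. Ranks.** Draw $N_1,\dots,N_K$ independently and uniformly from $[K]$. Put $W=\sum_j1/N_j$, $\pi_0=1/2$ and $\pi_j=1/(2WN_j)$.

**3. Play.** Each round independently receives the role $(\ell,j)$, $0\le j\le K$, with probability $p_\ell\pi_j$. With the remaining probability it has no role.

- In role $(\ell,0)$, play $\max\mathcal K_\ell(x)$.
- In role $(\ell,j)$ with $j\in\mathcal K_\ell(x)$, play $j$.
- Otherwise play a level with $\hat g=0$.

**4. Estimate.** At the end of the epoch, treat each scale separately and drop its index. Let
$$O_j=\{x:j\le\max\mathcal K(x)\},\qquad C_j=\{x:j\in\mathcal K(x)\}\subseteq O_j .$$
For level $j$ and block $r$, with $i,i'$ ranging over that block, define
$$V=\varrho I+\sum_{i:\,x_i\in O_j}\phi_i\phi_i^\top,\qquad U=\varrho I+\sum_{i:\,x_i\in C_j}\phi_i\phi_i^\top\preceq V .$$
These sums include rounds of every role. Next set
$$a_i=\frac{V^{-1}\phi_iZ_i(j)}{p\pi_0}\mathbf 1\{x_i\in O_j,\ \text{role }(\ell,0)\},\qquad a_i'=\frac{U^{-1}\phi_iZ_i(j)}{p\pi_j}\mathbf 1\{x_i\in C_j,\ \text{role }(\ell,j)\},$$
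$$\hat\theta_{jr}=\sum_ia_i,\qquad z_i=U^{1/2}(a_i-a_i'),\qquad D_{jr}=\sum_{i\ne i'}\langle z_i,z_{i'}\rangle .$$
Let $F_\ell(x,j)$ be the median over $r$ of $\langle\phi(x),\hat\theta_{jr}\rangle$, clipped to $[0,1]$.

**5. Audit.** Let $D_j$ be the $80L$-th smallest of the $D_{jr}$, and let $\tau=10^4L\sqrt d/p$. *Flag* level $j$ if $D_j>18d+2N_j\tau$. Raise an *alarm* if
$$Q:=\sum_{j\text{ flagged}}(D_j+K\tau)>36Kd+3LK\tau .$$

**6. Update.** If any scale raises an alarm, run the native learner of Lemma 5 for all remaining rounds. Otherwise the next predictor is $f'(x,k)=F_\ell(x,k)$, where $\ell$ is the smallest scale with $k\in\mathcal K_\ell(x)$.

## B Proofs

"With high probability" (w.h.p.) means outside an event of probability $\mathrm{poly}(T,L)\,e^{-L}$. For large $C_0$ this is at most $T^{-3}$, including all union bounds below. We use three standard facts.

**(F1)** Let $X$ be a sum of independent $[0,1]$ variables. Each of $X\le2\mathbb EX+2L$ and $\mathbb EX\le2X+2L$ fails with probability at most $e^{-L}$. In particular, among $100L$ independent events of probability at least $0.99$, at least $90L$ occur w.h.p.

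**(F2)** (Tropp, 2012.) Let $X$ be a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\beta$, with $\mathbb EX=I$. Then $X\succeq I/2$ with probability at least $1-de^{-1/(8\beta)}$.

**(F3)** (Abbasi-Yadkori et al., 2011.) If $V_t=\varrho I+\sum_{i\le t}\phi_i\phi_i^\top$, then $\sum_{t\le n}\min\{1,\|\phi_t\|^2_{V_{t-1}^{-1}}\}\le2\log\det(V_n/\varrho)$.

### B.1 The native learner

**Lemma 5.** *On any fixed query sequence, regret $\lesssim\sqrt{dKT}$ is achievable from native scores alone.*

*Proof.* This is SupLinUCB (Auer, 2002; Chu et al., 2011). We recall the argument to cover our ridge parameter.

Keep a ridge regression for each layer $u\in[L]$ and each level, with Gram matrix $V$ and width $(1+\sqrt L)\|\phi\|_{V^{-1}}$. Each round starts at layer 1 with all levels alive. At layer $u$, if an alive level has width above $2^{-u}$, play it and store the round in that regression only. Otherwise discard the levels whose estimated utility is more than $2^{1-u}$ below the best alive one, and move to the next layer. After layer $L$, play any survivor.

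Give each round an independent copy of its scores for each layer. The rounds stored in layer $u$ are determined by the queries and the copies for lower layers. Hoeffding's inequality therefore applies conditionally. The ridge error is at most $\sqrt\varrho\,S\|\phi\|_{V^{-1}}=\|\phi\|_{V^{-1}}$, so all widths are valid w.h.p.

The optimal level then always survives, and levels entering layer $u$ have gap at most $8\cdot2^{-u}$. By (F3), layer $u$ stores $\lesssim Kd4^u$ rounds. The regret is $\lesssim1+\sum_u2^{-u}\min\{T,Kd4^u\}\lesssim\sqrt{dKT}$. ∎

### B.2 The audit

**Lemma 6 (One block).** *Let $z_i$ be independent random vectors with means $\mu_i$, and let $\mu=\sum_i\mu_i$ and $M=\sum_i\mathbb Ez_iz_i^\top$. Suppose that*
$$M\preceq\sigma^2I,\qquad \operatorname{tr}M\le\sigma^2d,\qquad\sum_i\|\mu_i\|^2\le4d,\qquad\big|\|\mu\|-\sqrt B\big|\le2 .$$
*Put $\chi=18d+415\sigma^2\sqrt d$. With probability at least $0.99$, the statistic $D=\sum_{i\ne i'}\langle z_i,z_{i'}\rangle$ satisfies $B/4-\chi\le D\le3B+\chi$.*

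*Proof.* We have $\|\mu\|^2-4d\le\mathbb ED\le\|\mu\|^2$. Let $\xi_i=z_i-\mu_i$ have covariance $\Sigma_i$. Then
$$D-\mathbb ED=2\sum_i\langle\xi_i,\mu-\mu_i\rangle+\sum_{i\ne i'}\langle\xi_i,\xi_{i'}\rangle,$$
and the two terms are uncorrelated. With $y=\|\mu\|^2+4d$, the first has variance at most $8\sigma^2y$. The second has variance at most $2\operatorname{tr}[(\sum_i\Sigma_i)^2]\le2\sigma^4d$.

By Chebyshev's inequality, with probability at least $0.99$,
$$|D-\mathbb ED|\le10\sqrt{8\sigma^2y}+15\sigma^2\sqrt d\le y/2+415\sigma^2\sqrt d .$$
The claim follows from $B/2-4\le\|\mu\|^2\le2B+8$. ∎

**Lemma 7 (All levels).** *Let $B_{jr}\ge0$ be fixed numbers. Suppose that, given the ranks, the $D_{jr}$ are independent over $r$ and satisfy the conclusion of Lemma 6 with $B=B_{jr}$ and $\sigma^2=2/(p\pi_j)$. Let $B_j^+=\max_rB_{jr}$, and let $B_j^-$ be the $70L$-th smallest of the $B_{jr}$. Then w.h.p.*
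$$\text{alarm}\ \Rightarrow\ \sum_jB_j^+>K(d+10L),\qquad\quad\text{no alarm}\ \Rightarrow\ \sum_jB_j^-\lesssim Kd+\frac{K\sqrt d}{p}.$$

*Proof.* Since $\mathbb EW\le1+\log K\le L$, (F1) gives $W\le4L$ w.h.p. Then $415\sigma^2\sqrt d\le N_j\tau$.

W.h.p., for each $j$, at least $90L$ blocks satisfy the inequalities of Lemma 6. At least $70L$ of these have $D_{jr}\le D_j$. Hence
$$B_j^-/4-18d-N_j\tau\le D_j\le3B_j^++18d+N_j\tau.\tag{1}$$
Let $n_F$ be the number of flagged levels.

*Step 1: an alarm implies large bias.* By (1), a flagged level has $N_j\tau<3B_j^+$, and so $D_j\le6B_j^++18d$. The events $\{N_j\tau<3B_j^+\}$ are independent, with probabilities at most $3B_j^+/(K\tau)$. By (F1), w.h.p. $K\tau n_F\le6\sum_jB_j^++2LK\tau$. Thus
$$Q\le12\sum_jB_j^++18Kd+2LK\tau .$$
An alarm forces $12\sum_jB_j^+>18Kd+LK\tau$. This gives the first implication.

*Step 2: no alarm implies small bias.* By (1), a flagged level has $B_j^-\le8D_j$, and an unflagged level has $B_j^-\le144d+12N_j\tau$. Put
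$$y_j=\min\{K,\ (B_j^--144d)_+/(12\tau)\}.$$
Since $N_j\le K$, an unflagged level has both $y_j\le N_j$ and $B_j^-\le144d+12\tau y_j$.

In particular, $N_j<y_j$ forces a flag. These events are independent, with probabilities at least $(y_j-1)/K$. By (F1), w.h.p. $\sum_jy_j\le K(2n_F+3L)$. Summing over all levels gives
$$\sum_jB_j^-\le24Q+144Kd+36LK\tau .$$
Without an alarm, this is $\lesssim Kd+K\sqrt d/p$. ∎

### B.3 Prediction from nested data

The next lemma replaces any assumption of context diversity. It uses a regularized form of the scatter equation of Maronna (1976).

**Lemma 8 (Nested designs).** *Let $O_1\supseteq\dots\supseteq O_J$ be fixed sets, with $J\le K$. For $s\le T$ i.i.d. queries, put $V_j=\varrho I+\sum_{i:\,x_i\in O_j}\phi_i\phi_i^\top$. There is a deterministic function $\psi\ge0$ with $\mathbb E\min\{1,\psi\}\lesssim d/s$ such that, w.h.p., for all $j$:*

*(i) $\|\phi(x)\|^2_{V_j^{-1}}\le\psi(x)$ for every $x\in O_j$;*

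*(ii) $\mathbb E_x[\phi\phi^\top\mathbf 1\{x\in O_j,\ \psi(x)\le1\}]\preceq4V_j/s$.*

*Proof.* The map
$$M\mapsto\varrho I+s\,\mathbb E\bigg[\frac{\phi\phi^\top\mathbf 1_{O_j}}{1+8L\|\phi\|^2_{M^{-1}}}\bigg]$$
is continuous, bounded and monotone in the Loewner order. Its iterates from $\varrho I$ therefore increase to a fixed point $M_j$. Comparing iterates gives $M_1\succeq\dots\succeq M_J\succeq M_{J+1}:=\varrho I$.

Put $O_{J+1}=\emptyset$. Define $\psi=8L\|\phi\|^2_{M_j^{-1}}$ on $O_j\setminus O_{j+1}$, and $\psi=0$ outside $O_1$. Subtracting consecutive fixed-point equations gives
$$M_j-M_{j+1}\succeq s\,\mathbb E\big[\phi\phi^\top\mathbf 1_{O_j\setminus O_{j+1}}/(1+\psi)\big].$$
Take the trace against $M_j^{-1}$ and use $\operatorname{tr}(I-M_j^{-1}M_{j+1})\le\log\det M_j-\log\det M_{j+1}$. The sum over $j$ telescopes:
$$\frac s{8L}\,\mathbb E\frac\psi{1+\psi}\le d\log(1+sS^2).$$
Since $\min\{1,\psi\}\le2\psi/(1+\psi)$, the bound on $\mathbb E\min\{1,\psi\}$ follows.

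Now weight each term of $V_j$ by $(1+8L\|\phi_i\|^2_{M_j^{-1}})^{-1}\le1$. The resulting matrix has mean $M_j$. After conjugation by $M_j^{-1/2}$, its random terms have norm at most $1/(8L)$, and its deterministic term can be split into pieces that small. By (F2), w.h.p. $V_j\succeq M_j/2$.

On $O_j$ we have $8L\|\phi\|^2_{M_j^{-1}}\le\psi$, which gives (i). The same inequality and the fixed-point equation bound the left side of (ii) by $2M_j/s\preceq4V_j/s$. ∎

**Lemma 9 (One scale).** *Fix a completed epoch and a scale, and condition on all earlier epochs. For a fresh query $x$, let $e(x)=\max_{j\in\mathcal K(x)}|F(x,j)-q(x,j)|$. Then*
$$\mathbb Ee^2\lesssim\delta^2+\frac d{pn},\qquad\mathbb E\big[e^2\,\mathbf 1\{\text{no alarm}\}\big]\lesssim\frac{Kd}n+\frac{d+K\sqrt d}{pn}.$$
*If $\delta^2\le Kd/(2T)$, then w.h.p. there is no alarm.*

*Proof. Step 1: conditional means.* Condition on the queries of the epoch and on the ranks. The rounds are then independent. For level $j$ and block $r$, write $b_i=b(x_i,\max\mathcal K(x_i),j)$ and define
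$$v_{jr}=V^{-1}\sum_{i:\,x_i\in O_j}\phi_ib_i,\qquad B_{jr}=\|v_{jr}\|_U^2 .$$
These quantities do not depend on the ranks.

If $X$ has rows $\phi_i^\top$ for $x_i\in O_j$, then $XV^{-1}X^\top\preceq I$. Hence $B_{jr}\le\|v_{jr}\|_V^2\le\sum_{i:\,x_i\in O_j}b_i^2$. Summing gives
$$\sum_{j,r}B_{jr}\le\sum_{j,r}\|v_{jr}\|_V^2\le B_{\rm tot}:=\sum_{i\in\text{epoch}}\sum_j\max_{k\ge j}b(x_i,k,j)^2.\tag{2}$$
The inverse-probability weights give
$$\sum_i\mathbb Ea_i=\theta_j-\varrho V^{-1}\theta_j+v_{jr},\qquad\sum_i\mathbb Ea_i'=\theta_j-\varrho U^{-1}\theta_j,\tag{3}$$
$$\sum_i\mathbb Ea_ia_i^\top\preceq\frac{V^{-1}}{p\pi_0},\qquad\sum_i\mathbb Ea_i'a_i'^\top\preceq\frac{U^{-1}}{p\pi_j}.\tag{4}$$

*Step 2: the audit applies.* We check the hypotheses of Lemma 6.

- At most one of $a_i,a_i'$ is nonzero. Since $U\preceq V$ and $\pi_j\le\pi_0$, (4) gives $M\preceq\sigma^2I$ with $\sigma^2=2/(p\pi_j)$. The trace bound follows.
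- Scores lie in $[0,1]$, so $\sum_i\|\mu_i\|^2\le2\sum_{x_i\in O_j}\|\phi_i\|^2_{V^{-1}}+2\sum_{x_i\in C_j}\|\phi_i\|^2_{U^{-1}}\le4d$.
- Each ridge term in (3) has $U$-norm at most $\sqrt\varrho\,S=1$, so $|\|\mu\|-\sqrt{B_{jr}}|\le2$.

Lemma 7 therefore holds conditionally on the queries. By (2), w.h.p. an alarm implies $B_{\rm tot}>K(d+10L)$.

Over the draw of the queries, $B_{\rm tot}$ is a sum of independent $[0,K]$ variables with total mean $n\delta^2$. By (F1), w.h.p. $B_{\rm tot}\le2n\delta^2+2LK$. Since $n\le T$, the last claim of the lemma follows.

*Step 3: pointwise error.* Apply Lemma 8 to $O_1\supseteq\dots\supseteq O_K$ in every block. Condition on queries for which it holds, and fix $x$ and $j\in\mathcal K(x)$.

By (4) and (i), $\langle\phi(x),\hat\theta_{jr}\rangle$ has variance at most $2\psi(x)/p$. The ridge term in (3) contributes at most $\sqrt{\psi(x)}$. So, with probability at least $0.99$ and independently over $r$,
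$$\big|\langle\phi(x),\hat\theta_{jr}-\theta_j-v_{jr}\rangle\big|\le16\sqrt{\psi(x)/p}.$$
Let $G_j$ consist of the $70L$ blocks with the smallest $B_{jr}$. W.h.p. at least $60L$ of them satisfy this inequality. They form a majority of all blocks, so
$$|F(x,j)-q(x,j)|\le16\sqrt{\psi(x)/p}+\max_{r\in G_j}|\langle\phi(x),v_{jr}\rangle| .$$
Since also $e\le1$, for each $x$ we have w.h.p.
$$e(x)^2\le\frac{512}p\min\{1,\psi(x)\}+2\min\{1,w(x)\},\qquad w(x):=\sum_j\mathbf 1_{C_j}(x)\sum_{r\in G_j}\langle\phi(x),v_{jr}\rangle^2 .$$
The first term has mean $\lesssim d/(pn)$.

*Step 4: two bounds on the bias term.* By (ii) and (2),
$$\mathbb E_x\min\{1,w\}\le\Pr(\psi>1)+\frac4s\sum_{j,r}\|v_{jr}\|_V^2\lesssim\frac{d+B_{\rm tot}}n .$$
Taking expectations proves the first bound.

For the second, apply Lemma 8 to each single set $C_j$. Its Gram matrix is $U$, and we call the resulting function $\psi_j$. Then w.h.p.
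$$\mathbb E_x\min\{1,w\}\le\sum_j\Big(\Pr(\psi_j>1)+\frac4s\sum_{r\in G_j}B_{jr}\Big)\lesssim\frac{Kd+\sum_jB_j^-}n .$$
Lemma 7 bounds the right side when there is no alarm. The exceptional events add at most $T^{-3}$ to either expectation. ∎

### B.4 Proof of Theorem 1

*Step 1: errors that affect decisions.* For a predictor $f$, define
$$h(x)=\max_k\big(|f(x,k)-q(x,k)|-g(x,k)/4\big)_+\le1 .$$
Compare level $k$ first with a truly optimal level and then with a level that is optimal under $f$. This gives
$$\tfrac34g(x,k)-2h(x)\le\hat g(x,k)\le\tfrac54g(x,k)+2h(x).\tag{5}$$
The played level has expected $\hat g$ at most $\sum_\ell p_\ell\varepsilon_\ell=L\eta/2$. Hence a round with query $x$ has expected regret at most
$$L\eta+3h(x).\tag{6}$$

*Step 2: contraction.* Let $\ell$ be the smallest scale with $k\in\mathcal K_\ell(x)$. Then $\varepsilon_\ell\le\eta+2\hat g(x,k)$. By (5), $\varepsilon_\ell/16\le\eta+g(x,k)/4+h(x)/4$. Since $|f'(x,k)-q(x,k)|\le e_\ell(x)$, the function $h'$ of the next predictor satisfies
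$$h'\le\frac h4+\eta+\sum_\ell\big(e_\ell-\varepsilon_\ell/16\big)_+.\tag{7}$$

For any random variable $e\ge0$ and numbers $\alpha,\gamma\ge0$, $\varepsilon>0$,
$$\mathbb Ee^2\le\alpha^2+\gamma\varepsilon\quad\Longrightarrow\quad\mathbb E(e-\varepsilon/16)_+\le4(\alpha+\gamma).\tag{8}$$
If $\varepsilon\ge\alpha$, this follows from $(e-\varepsilon/16)_+\le4e^2/\varepsilon$. Otherwise it follows from $\mathbb Ee\le\sqrt{\alpha^2+\gamma\alpha}$.

Put $a=A/\sqrt T\ge\sqrt d$, so that $\eta=a/\sqrt n$. Then
$$\frac1{p_\ell n}=\frac{2\varepsilon_\ell}{a\sqrt n},\qquad\frac d{p_\ell n}\le2\eta\varepsilon_\ell .$$
Index epoch quantities by $m$, and let $H_m=\mathbb E[h_m(x)\mathbf 1\{\text{no alarm before epoch }m\}]$. Apply (8) to $e_\ell\mathbf 1\{\text{no alarm}\}$ with each bound of Lemma 9. By (7), every completed epoch satisfies
$$H_{m+1}\le\frac{H_m}4+\zeta_m,\qquad\zeta_m\lesssim\frac a{\sqrt{n_m}}+\min\Big\{\delta,\ \frac{\sqrt{Kd}+K\sqrt d/a}{\sqrt{n_m}}\Big\}.$$

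*Step 3: summation.* Epoch lengths double, so $n_{m+1}H_{m+1}\le n_mH_m/2+2n_m\zeta_m$. Therefore
$$\sum_mn_mH_m\le2n_0+4\sum_{m\text{ completed}}n_m\zeta_m\lesssim A+\min\Big\{\delta T,\ \sqrt{dKT}+\frac{K\sqrt d\,T}A\Big\}.$$
The terms $L\eta$ in (6) sum to $\lesssim A$. This bounds the regret before an alarm.

The regret after an alarm is $\lesssim\sqrt{dKT}$ by Lemma 5. If $\delta^2>Kd/(2T)$, this is $\lesssim\min\{\delta T,\sqrt{dKT}\}$. Otherwise, by Lemma 9, w.h.p. no alarm ever occurs. Finally, regret never exceeds $2T$. ∎

### B.5 Proof of Theorem 2

All scores below are conditionally independent Bernoulli variables. Put $q_k^0=1/4+c_k\in[1/4,3/4]$, so that all levels tie under $q^0$. We use $\mathrm{kl}(u\|v)\le(u-v)^2/(v(1-v))$. Transcripts include the learner's random seed.

*Step 1: the cost of learning.* Let $x$ be uniform on $[d]$, with $\phi(x)$ the $x$-th basis vector. Draw $J_x$ uniformly from $[K]$, independently for each $x$. Set $q(x,k)=q_k^0+\Delta\mathbf 1\{k=J_x\}$, where $\Delta\le1/10$. Consider two families.

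- In the first, truncated scores are faithful and $\Delta=\sqrt{d/T}/10$.
- In the second, truncated scores have means $q^0$ and $\Delta=\min\{\delta,\sqrt{dK/T}/10\}$. The total bias is at most $\Delta$.

Fix $x$ and all $J_{x'}$ with $x'\ne x$. Let $P_k$ be the transcript law when $J_x=k$, and let $P_0$ be the law with no bonus at $x$. Let $\nu_k$ count the observed scores whose means differ under $P_0$ and $P_k$. Then $\mathrm{KL}(P_0\|P_k)\le8\Delta^2\mathbb E_0\nu_k$.

In the first family $\mathbb E_0\nu_k\le T/d$. In the second, $\sum_k\mathbb E_0\nu_k\le T/d$. In both, the inequalities of Pinsker and Jensen give $K^{-1}\sum_k\mathrm{TV}(P_0,P_k)\le1/5$. Given $x_t=x$, the learner thus plays $J_x$ with probability at most $1/K+1/5\le3/4$. The average regret is at least $\Delta T/4$, so
$$A\ge\sqrt{dT}/40,\qquad\mathcal R(\delta)\ge\min\{\delta T,\sqrt{dKT}\}/40.\tag{9}$$

*Step 2: a level that is rarely audited.* Assume $\delta>0$. Put $d'=d-1$ and $\Lambda=2\log(1000T)$, and now set
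$$\Delta=\min\Big\{\frac\delta4,\ \frac1{16\sqrt\Lambda},\ \frac{(K-1)\sqrt{d'}}{32000\Lambda A}\Big\},\qquad\gamma=4\Delta,\qquad\kappa=\gamma\sqrt\Lambda\le\frac14,\qquad N=\Big\lfloor\frac{\sqrt{d'}}{200\kappa^2}\Big\rfloor .$$
We show that $\mathcal R(\delta)\ge c\Delta T$. Together with (9) and $\mathcal R(\delta)\ge A$, this proves the theorem.

If $T<1000$ or $N>T/32$, then $\Delta T=O(\min\{\delta T,\sqrt{dKT}\})$, and the second bound in (9) suffices. Assume neither holds.

In the null instance, $x$ is uniform on $\{\pm1\}^{d'}$ and $\phi(x)=(1,x)/\sqrt d$. Level $K$ has quality $q_K^0+\Delta$, every other level has quality $q_k^0$, and truncation is faithful. Write $P_0$ for this law and $T_j$ for the number of plays of $j$.

The regret here is at most $A$, so some $j<K$ has $\mathbb E_0T_j\le A/(\Delta(K-1))$. By Markov's inequality,
$$P_0(T_j>N)\le\frac{3200\Lambda\Delta A}{(K-1)\sqrt{d'}}\le0.1.\tag{10}$$

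*Step 3: $N$ adaptive pulls cannot detect a random bias.* Draw $\omega$ uniformly from $\{\pm1\}^{d'}$ and put $v=\gamma\omega/\sqrt{d'}$. Let $w_\omega(x)$ be $\langle x,v\rangle$ clipped to $[-\kappa,\kappa]$.

Define an auxiliary law $P_\omega$. It agrees with $P_0$, except that the first $N$ native scores of level $j$ have mean $q_j^0+w_\omega(x_t)$. Let $I_t$ indicate those rounds and let $\bar P=\mathbb E_\omega P_\omega$. Expectations in this step are under the joint law of $\omega$ and the transcript $\mathcal H_T$.

The chain rule bounds the mutual information:
$$I(\omega;\mathcal H_T)\le\mathbb E_\omega\mathrm{KL}(P_\omega\|P_0)\le\tfrac{16}3N\kappa^2 .$$
Let $\bar v_t=\mathbb E[v\mid\mathcal H_t]$. Pinsker's inequality gives $\mathbb E[(\mathbb E[\omega_i\mid\mathcal H_T])^2]\le2I(\omega_i;\mathcal H_T)$. Independence of the coordinates gives $\sum_iI(\omega_i;\mathcal H_T)\le I(\omega;\mathcal H_T)$. By Doob's inequality,
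$$\mathbb E\max_t\|\bar v_t\|^2\le4\,\mathbb E\|\bar v_T\|^2\le\frac{128\,\gamma^2N\kappa^2}{3d'}.\tag{11}$$

For fixed $u\neq0$, Hoeffding's inequality gives $\Pr(\langle x,u\rangle^2>y\|u\|^2)\le2e^{-y/2}$. Integrating over $y\ge\Lambda$ gives
$$\mathbb E_x\big(\langle x,u\rangle^2-\Lambda\|u\|^2\big)_+\le\|u\|^2/(250T).\tag{12}$$

The query $x_t$ is independent of $(\omega,\mathcal H_{t-1})$. Put $\bar w_t=\mathbb E[w_\omega(x_t)\mid\mathcal H_{t-1},x_t]$. The squared clipping error is at most $(\langle x_t,v\rangle^2-\kappa^2)_+$, so
$$\bar w_t^2\le2\langle x_t,\bar v_{t-1}\rangle^2+2\,\mathbb E\big[(\langle x_t,v\rangle^2-\kappa^2)_+\mid\mathcal H_{t-1},x_t\big].$$
Apply (12) with $u=\bar v_{t-1}$ and with $u=v$, both of norm at most $\gamma\le1/4$. Using $\sum_tI_t\le N$ and (11),
$$\mathbb E\sum_tI_t\bar w_t^2\le2\Lambda N\,\mathbb E\max_t\|\bar v_t\|^2+\frac{4\gamma^2}{250}\le\frac{256N^2\kappa^4}{3d'}+0.001\le0.0032 .$$
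Under $\bar P$, a native score with $I_t=1$ has conditional mean $q_j^0+\bar w_t$. The chain rule gives $\mathrm{KL}(\bar P\|P_0)\le\frac{16}3\cdot0.0032<0.02$, so $\mathrm{TV}(\bar P,P_0)\le0.1$. By (10), some $\omega$ has $P_\omega(T_j\le N)\ge0.8$. Fix it.

*Step 4: the missed bias causes regret.* We have $\mathbb E\langle x,v\rangle^2=\gamma^2$ and $\mathbb E\langle x,v\rangle^4\le3\gamma^4$. The Paley–Zygmund inequality and symmetry give $\Pr(\langle x,v\rangle\ge2\Delta)\ge3/32$. Let $\mathcal E$ be the event that

- $T_j\le N$;
- at least $T/16$ rounds have $\langle x_t,v\rangle\ge2\Delta$;
- every round has $|\langle x_t,v\rangle|\le\kappa$.

The second condition fails with probability at most $96/T\le0.1$ by Chebyshev's inequality. The third fails with probability at most $2Te^{-\Lambda/2}=0.002$. So $P_\omega(\mathcal E)\ge1/2$.

Now define an admissible instance. Queries are uniform on $\{x\in\{\pm1\}^{d'}:|\langle x,v\rangle|\le\kappa\}$, and $q(x,j)=q_j^0+\langle x,v\rangle$. All other native means and all truncated means are those of the null instance. Qualities are linear and lie in $[0,1]$, and the parameters have norm at most $\sqrt d$. Conditioning on $|\langle x,v\rangle|\le\kappa$ cannot increase $\mathbb E\langle x,v\rangle^2$, so the total bias is at most $\gamma\le\delta$.

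Every transcript in $\mathcal E$ is at least as likely in this instance as under $P_\omega$, because the score probabilities agree and the query probabilities can only be larger. In a round with $\langle x_t,v\rangle\ge2\Delta$, every level other than $j$ has gap at least $\Delta$. The regret is therefore at least $\frac12\Delta(T/16-N)\ge\Delta T/64$. ∎

### B.6 Proof of Corollary 3

The lower bound on $\mathcal R^\star$ is (9). For the upper bound, use the better of AuditLadder$(\sqrt{dT})$ and the native learner.

Put $\rho=\max\{1,(K/d)^{1/4}\}$ and $A=\rho\sqrt{dT}$. Then $K\sqrt d\,T/A\le\rho\sqrt{dKT}$, so $\Phi_A\lesssim\rho\,\mathcal R^\star$.

Conversely, suppose an algorithm has ratio $r$, necessarily at least 1. Then $\mathcal R(0)\lesssim r\sqrt{dT}$. By Theorem 2 and $T\ge K^2$, its worst-case regret is $\gtrsim K\sqrt T/r$. That regret is also $\lesssim r\sqrt{dKT}$, so $r^2\gtrsim\sqrt{K/d}$. ∎

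### B.7 Proof of Theorem 4

*(a)* The function $\Phi_A$ is concave and nondecreasing. By Jensen's inequality, it suffices to treat a fixed query sequence.

Run steps 1–3 of Appendix A as a single epoch, with $f=f^\circ$ and $\eta=A/T$. Assign each round independently and uniformly to one of $100L$ blocks. After every round, run the audit on all data so far, using
$$z_i=\frac{U^{-1/2}\phi_i\,\big(f^\circ(x_i,j)-Z_i(j)\big)}{p\pi_j}\,\mathbf 1\{x_i\in C_j,\ \text{role }(\ell,j)\}.$$
Switch to the native learner at the first alarm. For the analysis, extend the process as though it never switched.

Fix a time $t$ and a scale, and condition on the block assignments and ranks. Put $G=U-\varrho I$ and $v=\theta_j^\circ-\theta_j$. Define
$$B_{jr}=v^\top Gv=\sum_{i\le t\text{ in block }r,\ x_i\in C_j}\big(f^\circ(x_i,j)-q(x_i,j)\big)^2 .$$
In the notation of Lemma 6, $M\preceq GU^{-1}/(p\pi_j)$ and $\sum_i\|\mu_i\|^2\le\operatorname{tr}(GU^{-1})\le d$. Also $\mu=U^{-1/2}Gv$, so
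$$0\le B_{jr}-\|\mu\|^2=\varrho\,v^\top GU^{-1}v\le4 .$$
Lemmas 6 and 7 therefore apply. By a union bound, w.h.p. the implications of Lemma 7 hold at all times and scales.

An alarm then implies $\delta^2T>Kd$. So the regret after it is $\lesssim\min\{\delta T,\sqrt{dKT}\}$.

Next apply (F1) to the block assignments. W.h.p. $\sum_rB_{jr}\le100L(2B_j^-+2L)$ for all levels, times and scales. Let $t$ be the last round before the first alarm, or $T$ if there is none. Define $e_\ell$ as in Lemma 9, with $F_\ell=f^\circ$. Lemma 7 gives
$$\sum_{i\le t}e_\ell(x_i)^2\le\sum_{j,r}B_{jr}\lesssim Kd+\frac{K\sqrt d}{p_\ell}=Kd+\frac{2K\sqrt d}\eta\,\varepsilon_\ell .$$
The left side is also at most $\delta^2T$. Apply (8) to $e_\ell(x_i)\mathbf 1\{i\le t\}$, with $i$ uniform on $[T]$, to obtain
$$\sum_{i\le t}\big(e_\ell(x_i)-\varepsilon_\ell/16\big)_+\lesssim\min\Big\{\delta T,\ \sqrt{dKT}+\frac{K\sqrt d\,T}A\Big\}.$$
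Inequality (7) holds with $h'=h$, so $\frac34h\le\eta+\sum_\ell(e_\ell-\varepsilon_\ell/16)_+$. Sum (6) over the rounds played before the switch. The round that triggers the alarm adds at most $L\eta+3$. Since regret never exceeds $2T$, the total is $\lesssim\Phi_A(\delta)$.

This proof used the dimension only in (F3) and in the bound on $\operatorname{tr}(GU^{-1})$. That trace is at most $\log\det(U/\varrho)$, so the Hilbert-space statement follows.

*(b)* In the second family of Step 1 of B.5, give the learner $f^\circ=q^0$. In Steps 2–4, give it the quality function of the null instance, which makes the model exact on that instance. The model error is at most $\delta$ in every instance used. Removing the truncated scores changes none of the estimates. We obtain the second bound of (9) and $\mathcal R(\delta)\ge c\Delta T$, which together give the claim. ∎
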